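# Losing Learnt Ballistic Movements through Continued Practice in an Extended Kohonen Network

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Kohonen network whose units carry matrices can learn ballistic arm movements from its own trials. We ask whether it keeps this skill if learning is never switched off. For a planar two-link arm with fixed receptive fields, constant learning parameters and targets of random direction, it does not, even when started from the correct values. With the original error-correction rule and graded cooperation between units, the matrices almost surely diverge or tend to zero. With the normalized rule, and neighbors that adopt an update either fully or not at all, they stay bounded in mean square but almost surely collapse: in the end a connected network produces torques along one line only. For the normalized rule on a square grid of $N$ units, the skill lasts $\exp(\Theta(N\log N))$ trials if the units are isolated, but only $\exp(\Theta(\sqrt N\log N))$ trials if all units within a fixed radius adopt each update.

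## 1. Introduction

An animal or a robot that has to cope with changes of its body cannot afford to stop learning. Its learning rule should therefore not only find the right motor commands but also leave them intact under unlimited further practice. This is not a matter of course when the learner generates its own training examples, since a command that it ceases to issue also ceases to be taught.

Ritter and Schulten [1] proposed a network of this kind for ballistic movements. Each unit of a Kohonen map stores a matrix that converts desired velocities into torque pulses, corrects it after each of its trials, and shares the result with its neighbors. They showed that poor starting values can lead to false solutions and that cooperation helps to avoid these. Their network analysis takes the arm's response to be the same in all configurations, in the expectation that this simplification is inessential. The correct state, once reached, is then never left. For a real arm the response varies within every receptive field, and we ask what this does in the long run.

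Later work has concerned mainly the approach to a solution. The network is treated at length in [2]. Sanger [3] studied the failure of motor learning for large initial errors, and Rolf and Steil [4] proved convergence of goal-directed exploration for linear plants. There are convergence results for iterated regression [5] and for averaged adaptive dynamics [6]. Error-correction rules are known to drift or burst when their inputs are not persistently exciting [7,8], and generative models degenerate when trained on their own output [9]. In our problem, however, the targets cover all directions, every training pair is an exact measurement of the arm, and the start may be correct.

We shall show for the two-link arm of [1], with the receptive fields frozen, that the skill is nevertheless lost with probability one. Under the original rule the matrices diverge or die out (Section 3). Normalizing the step removes the divergence but exposes a second mechanism, by which the singular matrices attract for every learning parameter $0<\epsilon<2$ (Section 4). A connected network with all-or-nothing cooperation then ends with a single torque direction (Section 5). For this rule we also determine the lifetime of the skill on a square grid, up to a constant factor in the exponent. It is very long, and in large networks cooperation over a fixed radius shortens it drastically (Section 6).

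## 2. Model and algorithm

The arm consists of two massless links of lengths $l_1,l_2$ with unit point masses at elbow and hand. Its joint angles $x=(\theta_1,\theta_2)$ range over a closed rectangle $Q$ on which $0<\theta_2<\pi$. A torque pulse $\tau$ gives the resting hand the velocity $v=J(x)\tau$. Turning the shoulder rotates the response:

$$J(\theta_1+\phi,\theta_2)=\mathrm{Rot}(\phi)\,J(\theta_1,\theta_2).\tag{1}$$

Write $v=\alpha_1n_1+\alpha_2n_2$, where $n_1,n_2$ are the unit normals of the links. The kinetic energy is $(\alpha_1^2+|v|^2)/2$, so the impulse equations read

$$2\alpha_1+\alpha_2\cos\theta_2=F:=(\tau_1-\tau_2)/l_1,\qquad \alpha_1\cos\theta_2+\alpha_2=G:=\tau_2/l_2 .$$

They give

$$|v|^2=G^2+\sin^2\theta_2\Big(\frac{F-G\cos\theta_2}{2-\cos^2\theta_2}\Big)^2.\tag{2}$$

Hence $J$ is smooth and invertible on $Q$. The correct matrix is $A^\circ(x)=J(x)^{-1}$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm, and choose $L$ with $\|J\|,\|A^\circ\|\le L$.

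The network has $N$ units $y$, each with a $2\times2$ matrix $A(y,t)$. As in the analysis of [1], the Kohonen map has already settled. We keep its receptive fields $Q_y$ fixed; they are convex polygons that tile $Q$. Trial $t$ consists of the following steps, with independent random choices.

o) Draw $x$ from a density on $Q$ that lies between two positive constants. The *winner* $s$ is the unit with $x\in Q_s$. Draw a desired velocity $u$ uniformly from the unit circle.

i) With $A=A(s,t)$, apply the torque $\tau=Au$ and observe $v=J(x)\tau$.

ii) Form

$$A^*=A+\gamma\,(\tau-Av)v^T=AM,\qquad M=\mathbf 1+\gamma\,(u-v)v^T.\tag{3}$$

iii) Pass $A^*$ on to the network.

The *original rule* of [1] has $\gamma=\epsilon>0$. The *normalized rule* has $\gamma=\epsilon/|v|^2$ with $0<\epsilon<2$. This normalization is standard [10] and appears in the later motor maps of [2].

Step iii) uses a neighborhood function $0\le h(y,s)\le1$. Under *graded cooperation*, as in [1],

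$$A(y,t+1)=A(y,t)+h(y,s)\big(A^*-A(y,t)\big).\tag{4}$$

Under *all-or-nothing cooperation*, $h(s,s)=1$, and each unit $y$ independently adopts $A^*$ with probability $h(y,s)$ and otherwise keeps its matrix. This has the same mean as (4), and it coincides with (4) if $h$ takes only the values 0 and 1.

Averages are written $\langle\cdot\rangle$. The letters $c,C$ denote positive constants that may change from line to line. In Sections 4 and 6 they do not depend on the number or shape of the fields.

We need two properties of the arm.

**(A)** *For $p\ne0$ and any nonempty open $U\subset Q$, the set $\{J(x)p:x\in U\}$ has interior points.*

Indeed, for $\tau\neq0$ the analytic function (2) of $\theta_2$ is not constant on any interval, and by (1) the direction of $v$ can be varied at fixed speed.

**(B)** *There is $\delta\in(0,1]$ such that for all units $y$, unit vectors $e,p$ and $\eta>0$*

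$$P\big(|e\cdot J(x)p|\le\eta\,|J(x)p|\;\big|\;x\in Q_y\big)\le\eta/2\delta.\tag{5}$$

Indeed, for fixed $\theta_2$ the event confines $\theta_1$ to a set of length at most $C\eta$, by (1). If the fields form a regular $m\times m$ grid, we may take $\delta=c/m$.

We shall also use Lévy's zero-one law in the following form: almost surely, if the conditional probability of an event given the past exceeds a fixed positive number infinitely often, then the event occurs.

## 3. Analysis of the Original Rule

We first show that no bounded region can confine a unit.

**Lemma 1:** *From any $A\ne0$, suitable finite sequences of steps $A\mapsto A+\epsilon(\tau-Av)v^T$, with $|u|=1$ and $x$ in a given nonempty open set $U$, reach matrices of arbitrarily large norm.*

**Proof:** Otherwise the closure $K$ of the reachable set is compact and invariant under all steps. Take a nonzero $A_1\in K$ of least rank and a unit vector $p$ in its range. Let $K_1$ consist of the members of $K$ whose range lies in that of $A_1$. This set is compact, it is invariant by (3), and each of its nonzero members has $p$ in its range.

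By (A), the set $W=\{J(x)p:x\in U\}$ has an interior point $w_0$ that is not parallel to $A_1^Tp\neq 0$. Choose $e\perp w_0$ with $p^TA_1e>0$, and let $A_2$ maximize $p^TAe$ on $K_1$. Then $A_2\ne0$, so $A_2u=\lambda p$ for some unit vector $u$ and some $\lambda\neq0$. A step with this $u$ and with $J(x)p=w$ changes $p^TAe$ by

$$\epsilon\lambda^2\,(1-p^TA_2w)\,(w\cdot e).$$

After a slight rescaling of $w_0$, the first bracket is nonzero at $w_0$. The second vanishes there and changes sign. Some $w\in W$ therefore makes the change positive, which contradicts maximality. ∎

**Theorem 1:** *Consider the original rule with any $\epsilon>0$ and graded cooperation, where $h(s,s)>0$, and $h(y,s)<1$ for $y\ne s$. From any initial state, $\mu_t=\max_y\|A(y,t)\|$ almost surely tends either to infinity or to zero.*

**Proof:** We first show that large states escape with positive probability. Put $Z=\mu_{t+1}/\mu_t$.

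Fix $x$, and let $\bar\mu$ be the maximum of $\mu_{t+1}$ over $u$. For each unit vector $f$ there is a $u$ with $v\cdot f=0$, and then $A^*f=A(s,t)f$. Hence $\bar\mu\ge\|A(s,t)\|$ and $\bar\mu\ge(1-h(y,s))\|A(y,t)\|-\|A(s,t)\|$ for all $y$. It follows that $\bar\mu\ge c\mu_t$.

As a function of the angle $\psi$ of $u$, every new matrix element has the form $\alpha_0+\alpha_1\cos(2\psi-\phi)$. Such a function is smaller in modulus than $\eta$ times its largest modulus with probability at most $C\sqrt\eta$. Thus

$$P(Z\le\eta)\le C\sqrt\eta.\tag{6}$$

By (A), the cubic term $Avv^T$ in (3) does not vanish identically in $(x,u)$ on any field unless $A=0$. By continuity and compactness of the sphere $\|A\|=1$, its norm exceeds $c\|A\|^3$ with probability at least $c$. The largest unit wins with probability at least $c$, so for large $\mu_t$

$$P(Z\ge c\mu_t^2)\ge c.\tag{7}$$

By (6) and (7) there is an $R$ such that, whenever $\mu_t\ge R$, $\log Z$ stochastically dominates a fixed integrable variable of positive mean. A random walk with such steps has positive probability of staying nonnegative and tending to infinity. From $\mu_t\ge R$ we therefore have $\mu\to\infty$ with probability at least $c$.

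Now let $\eta\le\mu_t\le R$. A unit $s$ that wins repeatedly performs the steps of Lemma 1 with parameter $\epsilon h(s,s)$, so some finite sequence of trials leads to $\mu>R$. By continuity and compactness, the probability of exceeding $R$ has a positive lower bound that depends on $\eta$ but not on the state. By Lévy's law, $\limsup\mu_t>\eta$ almost surely implies $\mu_t\to\infty$. Finally let $\eta\to0$. ∎

The theorem covers isolated units as well as Gaussian neighborhoods of any fixed width and amplitude. The escape comes from overshooting at large $|v|$, which normalization prevents. We turn to what happens then.

## 4. Analysis of the Normalized Rule

With $n=v/|v|$, the normalized rule reads

$$A'=A+\epsilon\,(A^\circ(x)-A)\,nn^T.\tag{8}$$

In this section we follow a sequence $A_0\ne0,A_1,A_2,\dots$ generated by (8). At each step $x$ is drawn from a prescribed field, which may change from step to step. We denote the singular values of $A$ by $S\ge\sigma$, and the corresponding orthonormal right singular vectors by $f,e$.

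A step of the form $E'=E+\epsilon(\Xi-E)nn^T$ leaves $En^\perp$ unchanged and replaces $En$ by $(1-\epsilon)En+\epsilon\Xi n$. Since $|1-\epsilon|<1$,

$$\|E'\|_F^2\le\|E\|_F^2-c|En|^2+C\|\Xi\|^2.\tag{9}$$

Apply this to (8). We have $|An|\ge S|f\cdot n|$, and by (5) $|f\cdot n|>\delta$ with probability at least 1/2. Hence $\langle\|A'\|_F^2\rangle\le(1-c\delta^2)\|A\|_F^2+C$, and so

$$\langle\|A_j\|_F^2\rangle\le\|A_0\|_F^2+C\delta^{-2},\qquad \|A_j\|_F^2\le\|A_0\|_F^2+Cj.\tag{10}$$

Nor can the matrices die out. We have $S'\ge|A'n|\ge\epsilon/L-S$ and $S'\ge|An^\perp|\ge S|e\cdot n|$. With $S_*=\epsilon/2L$ this gives $S'\ge S_*|e\cdot n|$ in all cases, and

$$\max(S,S')\ge S_*,\qquad P(S'\le\eta\mid A)\le C\eta/\delta.\tag{11}$$

In particular the rule is almost surely well defined at every step.

The danger lies in the smaller singular value. The rule does not depend on the length or sign of $u$, so we may put $u=f+e\tan\psi$ with $\psi$ uniform. Let $z=v/|v|^2$ and $g=(1-\epsilon)f+\epsilon z$. Then

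$$\det M=1-\epsilon+\epsilon\,z\cdot u=g\cdot u,\qquad M^Tf=g+\epsilon f_\perp,$$

where $f_\perp$ is the component of $f$ orthogonal to $n$. Since $g\cdot f_\perp=(1-\epsilon)|f_\perp|^2$ and $|f_\perp|=|e\cdot n|$,

$$|M^Tf|^2=|g|^2+\epsilon(2-\epsilon)(e\cdot n)^2.$$

From $S'\sigma'=S\sigma|\det M|$ and $S'\ge S|M^Tf|$ we obtain

$$\sigma'\le\sigma\,|\kappa\cdot u|,\qquad \kappa=\frac{g}{\sqrt{|g|^2+\epsilon(2-\epsilon)(e\cdot n)^2}}.\tag{12}$$

Inequality (12) is the key to what follows. For a singular $A$ the velocity $v$, and with it $\kappa$, does not depend on $\psi$. If $\phi$ is the angle of $\kappa$, then $\kappa\cdot u=|\kappa|\cos(\psi-\phi)/\cos\psi$, and the average of $\log|\kappa\cdot u|$ over $\psi$ is exactly $\log|\kappa|$. This is negative unless $e\cdot n=0$, and by (5) the variation of the arm within a field excludes that exception. We now extend the argument to nearly singular matrices.

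**Lemma 2:** *There is a rate $a=c\delta^2$ such that, if $\sigma_0\le\eta\le e^{-16}$,*

$$P\big(\sigma_j\le\sqrt\eta\,e^{-aj}\ \text{ for all }j\big)\ \ge\ 1-\frac1{1+c\delta^2\log(1/\eta)}-C\delta^{-3}\eta^{1/8}.\tag{13}$$

**Proof:** Consider one step. Let $w=J(x)Af$, and let $\tilde n,\tilde z,\tilde g,\tilde\kappa$ be formed with $w$ in place of $v$. These vectors do not depend on $\psi$. We have $|v-w|\le d|w|$ with $d=L^2(\sigma/S)|\tan\psi|$, and we claim that

$$|\kappa-\tilde\kappa|\le Cd/|e\cdot\tilde n|.\tag{14}$$

For $d>1/2$ this is trivial. Otherwise $|z-\tilde z|=|v-w|/(|v||w|)\le2d|\tilde z|$ and $|n-\tilde n|\le2d$. The vector $\Gamma=(g,\sqrt{\epsilon(2-\epsilon)}\,e\cdot n)\in\mathbb R^3$ therefore satisfies $|\Gamma-\tilde\Gamma|\le4d(1+|\tilde z|)$. Moreover

$$|\tilde\Gamma|\ge\max\big(\epsilon|\tilde z|-1,\ c|e\cdot\tilde n|\big)\ge c\,|e\cdot\tilde n|\,(1+|\tilde z|).$$

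As $\kappa$ consists of the first two components of $\Gamma/|\Gamma|$, (14) follows.

Let $\phi$ be the angle of $\tilde\kappa$ and $X=|\cos(\psi-\phi)/\cos\psi|$. Using (14) and $\log(1+\xi)\le4\xi^{1/4}$ we get

$$\log|\kappa\cdot u|\le\log X+\log\max(|\tilde\kappa|,\tfrac12)+D,\qquad D=C\Big(\frac{\sigma\,|\tan\psi|}{S\,|e\cdot\tilde n|\,|\cos(\psi-\phi)|}\Big)^{1/4}.\tag{15}$$

Given $A$, the three terms behave as follows.

- The first has mean zero and bounded variance.
- Let $I$ be the indicator of $\{S\ge S_*,\ |e\cdot\tilde n|>\delta\}$. If $I=1$, then $|\tilde g|\le C$ and $|\tilde\kappa|^{-2}\ge1+c\delta^2$. The second term is thus at most $-8aI$ for some $a=c\delta^2\le1/4$. By (5), $\langle I\rangle\ge1/2$ whenever $S\ge S_*$.
- By the Cauchy–Schwarz inequality in $\psi$ and by (5), $\langle D\rangle\le C(\sigma/\delta S)^{1/4}$.

By (11), $S\ge S_*$ holds at one of any two consecutive steps. Summing (15) over the steps $1,\dots,j-1$ yields

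$$\log\sigma_j\le\log\sigma_1+Y_j-2a(j-2)+\sum_{i=1}^{j-1}D_i,\tag{16}$$

where $Y$ is a martingale with $Y_1=0$ and bounded conditional variances.

Put $b=\frac18\log(1/\eta)\ge2$, and let $T$ be the first $j$ with $\sigma_j>\sqrt\eta\,e^{-aj}$. We exclude three events.

The first is $\log\sigma_1>-6b$. By (12), $\sigma_1\le\eta/|\cos\psi|$, so it has probability at most $\eta^{1/4}$.

The second is $Y_j\ge b+aj$ for some $j$. The inequality of Dubins and Savage [11] states that a martingale started at zero, with accumulated conditional variance $V_j$, ever reaches $b+\alpha V_j$ with probability at most $1/(1+\alpha b)$. We apply it with $\alpha=ca$.

The third is $\sum_{1\le i<T}D_i>1$. By (11), $\langle S_i^{-1/4}\rangle\le C\delta^{-1/4}$ for $i\ge1$. The mean of the sum is therefore at most $C\delta^{-1/2}\eta^{1/8}\sum_ie^{-ai/4}\le C\delta^{-3}\eta^{1/8}$, and Markov's inequality applies.

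Outside these events, $T<\infty$ and (16) would give $\log\sigma_T\le-5b+2-aT\le-4b-aT$, contrary to the definition of $T$. ∎

It remains to bring a matrix close to the singular set. By a *plan* we mean a finite sequence of pairs $(x_i,n_i)$ to be inserted into (8). Each planned step is an affine map that does not increase distances between matrices.

**Lemma 3:** *Let $R\ge1$ and $0<\eta\le1/2$.*

*(a) On any segment $\{x_0+(\phi,0):|\phi|\le\beta\}\subset Q$ with $0<\beta\le1$ there is a plan of length $k\le C(\beta^{-2}+\log(R/\eta))$ that takes every matrix of norm at most $R$ to one with $\sigma\le\eta/2$.*

*(b) Suppose that a plan of length $k$ has this effect, that each $x_i$ lies in the field prescribed for step $i$, and that $\|A_0\|\le R$. Then $\min_{j\le k}\sigma_j\le\eta$ with probability at least $(c\eta/kR)^{7k}$.*

**Proof:** (a) Two steps at $x_0$ with orthogonal directions multiply $A-A^\circ(x_0)$ by $1-\epsilon$. Thus $C\log(R/\eta)$ steps bring $A$ within $\eta/4$ of $A^\circ(x_0)$. We call this the *reset*. It now suffices to take $A^\circ(x_0)$ to a singular matrix in $C\beta^{-2}$ steps, which we do by a *zigzag*.

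Choose $\ell$ with $A^\circ(x_0)^T\ell=(1,0)$ and follow $q=A^T\ell$. Put $\alpha=\beta/8$ and $n_\pm=(\pm\sin\alpha,\cos\alpha)$. By (1), the step at $x_0+(\phi,0)$ with direction $n_\pm$ is

$$q\mapsto q+\epsilon\,(\xi-q\cdot n_\pm)\,n_\pm,\qquad \xi=\sin(\phi\pm\alpha).$$

Here $\xi$ can be given any value in $[-\beta/2,\beta/2]$. Let $j$ be the least positive integer with $\rho:=1/(2j\sin\alpha)\le\epsilon\beta/8$, so that $j\le C\beta^{-2}$. From a point $(q_1,0)$ with $0\le q_1\le1$ we move first by $-\rho n_+$ and then by $\rho n_-$. Both moves are possible, since they require only $|\xi|\le\alpha+\rho+\rho/\epsilon\le\beta/2$. Their sum is $(-1/j,0)$. After $j$ repetitions $q=0$, and $A$ is singular.

(b) During $k$ steps the norms stay below $R'=R+2Lk$. If in each step $x$ and $\pm n$ lie within $\zeta$ of their planned values, the final matrix deviates from the planned one by at most $CkR'\zeta$. This is at most $\eta/2$ for $\zeta=c\eta/(kR')$.

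Since the fields are convex, the condition on $x$ has probability at least $c\zeta^2$. As long as $\sigma>\eta$, the matrix $J(x)A$ has condition number at most $L^2R'/\eta$. Given $x$, the direction of $v=J(x)Au$ then has a density of at least $\eta/(L^2R')$ times the uniform one. Each step thus follows the plan with probability at least $c\zeta^3\eta/R'\ge(c\eta/kR)^7$, unless $\sigma\le\eta$ has already occurred. ∎

Together the two lemmas settle the fate of a single sequence.

**Lemma 4:** *If the prescribed fields contain arbitrarily long runs of one field, then almost surely $\limsup_j j^{-1}\log\sigma_j\le-a$.*

**Proof:** Select disjoint runs with lengths tending to infinity. By (10) and Fatou's lemma, almost surely there is an integer $R$ such that infinitely many of them begin with $\|A\|\le R$. By Lemma 3 and Lévy's law, every level $\sigma\le\eta$ is almost surely reached. Apply Lemma 2 at the first time this happens, and let $\eta\to0$. ∎

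## 5. Loss of a Torque Direction in the Network

Under all-or-nothing cooperation every matrix has a *line of descent*. It was produced in some trial, whose winner had adopted its own matrix in an earlier trial, and so on back to an initial value. This is the genealogy familiar from the voter model [12]. The lines are determined by the winners and the adoptions alone. Given these, the matrices along a line form a sequence of the kind studied in Section 4.

We call the network *connected* if every unit can be reached from every other by steps $s\to y$ with $h(y,s)>0$.

**Theorem 2:** *Consider the normalized rule with any $0<\epsilon<2$, all-or-nothing cooperation on a connected network, and any nonzero initial matrices. The matrices are bounded in mean square, and almost surely $\max_y\|A(y,t)\|$ does not tend to zero. Yet almost surely there is a unit vector $\ell$ such that*

$$\ell^TA(y,t)\to0\quad\text{exponentially fast, for all units }y.\tag{17}$$

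*For isolated units the same holds with $\ell$ depending on $y$.*

**Proof:** Boundedness follows from (10). Number the units $s_0,\dots,s_{N-1}$ so that each $s_i$ with $i\ge1$ can adopt from an earlier one. Cut time into blocks of $N$ trials. Call a block a *takeover* if $s_0$ wins its first trial and if, in the following trials, $s_1,s_2,\dots$ in turn adopt from a winner that precedes them in the numbering. After a takeover all matrices descend from its first trial.

Blocks are takeovers independently and with positive probability. Almost surely, then, takeovers have positive density, and the gaps between them are $O(\log t)$. Moreover, for every $k$ some takeover is directly preceded by $k$ wins of $s_0$.

The lines of descent of the first trials of the takeovers are nested. Their union is an infinite line, the *trunk*, which contains a positive fraction of all trials and arbitrarily long runs of $s_0$. By Lemma 4, $\sigma_j$ decays exponentially along the trunk. By (11), $S_j$ does not tend to zero.

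By (11) and the Borel–Cantelli lemma, for all large $t$ every matrix in the network has $S\ge t^{-2}$. Likewise the unit target of trial $t$ satisfies $|u\cdot f|\ge t^{-2}$ for all large $t$, where $f$ belongs to the winner's matrix. The factor $M$ in (3) then obeys $\|M\|\le3+2/|v|\le t^5$.

Let $\ell_j$ be a unit vector with $|A_j^T\ell_j|=\sigma_j$ on the trunk. Then

$$S_{j+1}\,|\sin\angle(\ell_j,\ell_{j+1})|\le|A_{j+1}^T\ell_j|\le\|M\|\,\sigma_j .$$

With suitable signs, $\ell_j$ therefore converges exponentially fast to a limit $\ell$. Since $S_j=O(\sqrt j)$ by (10), $A_j^T\ell$ decays exponentially as well.

Finally, every matrix present at time $t$ is a trunk matrix from a time $t-O(\log t)$, multiplied on the right by $O(\log t)$ factors $M$. These enlarge $|A^T\ell|$ by at most $\exp(O(\log^2t))$, which proves (17). An isolated unit is the case $N=1$, observed at its own trials. ∎

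In the limit every torque is orthogonal to $\ell$. In each configuration the hand can then be launched along one line only, whatever velocity is requested.

## 6. Dependence of the Lifetime on Network Properties

We now ask how long the skill survives. Let the fields form a regular $m\times m$ grid with centers $\bar x_y$, so that $N=m^2$, and start from the correct values $A(y,0)=A^\circ(\bar x_y)$. We compare two networks.

- The units are *isolated*, that is, only the winner is updated. We put $\nu=N$.
- The units *cooperate*, with $h(y,s)=1$ up to a fixed lattice distance $r\ge1$ and $h(y,s)=0$ beyond it. We put $\nu=\sqrt N$.

**Theorem 3:** *Consider the normalized rule on either network, and fix $0<\epsilon<2$ and a tolerance $0<\vartheta\le1/2$. There are constants $c_1,C_1>0$ such that for all large $N$ each of the following holds with probability at least $1-1/N$.*

*(i) For all $t\le\exp(c_1\nu\log\nu)$, all $y$ and all $x\in Q_y$, we have $\|J(x)A(y,t)-\mathbf 1\|\le\vartheta$.*

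*(ii) At any given time $t\ge\exp(C_1\nu\log\nu)$, all units have $\sigma(A(y,t))\le e^{-N}$.*

**Proof of (i):** Condition on the winners and follow the line of descent of one matrix $A(y,t)$. Let $E_j=A_j-A^\circ(\bar x_s)$, where $s$ is the next winner on the line, or $s=y$ at its end. Then $E_0=0$ and

$$E_{j+1}=E_j+\epsilon(\Xi-E_j)nn^T+\Xi',\qquad\|\Xi\|,\|\Xi'\|\le C/m.$$

The term $\Xi'$ accounts for the change of field and vanishes for isolated units.

Put $\rho=\vartheta/2L$. As long as $\|E_j\|_F\le\rho$ and $m$ is large, we have $\|J(x)A_j-\mathbf 1\|\le\vartheta$ on the field of $s$. The density of $n$ is then at most three times the uniform one, and (9) gives

$$\|E_{j+1}\|_F^2\le\|E_j\|_F^2-c|E_jn|^2+C_0/\nu.\tag{18}$$

Take $\lambda=\nu\log\nu/(4C_0)$. If $\rho/2\le\|E_j\|_F\le\rho$, integration over the angle of $n$ yields

$$\big\langle\exp\big(\lambda\|E_{j+1}\|_F^2-\lambda\|E_j\|_F^2\big)\big\rangle\le\nu^{1/4}\,C/\sqrt\lambda\le1$$

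for large $\nu$. If $\|E_j\|_F<\rho/2$, then $\|E_{j+1}\|_F^2\le\rho^2/2$.

Stop the sequence when $\|E_j\|_F$ first exceeds $\rho$. The mean of $\exp(\lambda\|E_j\|_F^2)$ then grows by at most $e^{\lambda\rho^2/2}$ per step. A line of at most $t$ steps is therefore stopped with probability at most $(t+1)e^{-\lambda\rho^2/2}$. Summing over all units and times proves (i) for small $c_1$.

**Proof of (ii):** Put $R=m^4$ and $\eta=m^{-50}$, and recall that $\delta=c/m$. We first construct a plan of length $k\le C\nu$ that takes all matrices of norm at most $R$ to $\sigma\le\eta/2$. For an isolated unit, Lemma 3(a) with $\beta=c/m$ provides such a plan inside its field.

For cooperating units, let $x_0$ be the center of $Q$, fix $\beta$ independently of $m$, and begin with the reset. The zigzag *for the parameter value 1* takes $A^\circ(x_0)$ to a singular matrix in a bounded number of steps $(x_i,n_i)$. We replace each of these by a walk of at most $2m$ steps through adjacent fields to $x_i$, followed by $m$ steps at $x_i$, all with the direction $n_i$. This leaves $An_i^\perp$ unchanged and brings $An_i$ within $Cm|1-\epsilon|^m$ of $A^\circ(x_i)n_i$. It thus reproduces the step with parameter 1 up to an exponentially small error. The resulting plan has the required effect and length $k\le Cm$, and its successive fields are equal or adjacent.

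Next we trace the line of $A(y,t)$ backwards through blocks of $2m+k$ trials. In each block, with conditional probability at least $(c/N)^{2m+k}\ge m^{-C\nu}$, the winners first lead through equal or adjacent units to the last field of the plan, and then run through the plan's fields in reverse order. For an isolated unit this just means that $y$ wins throughout. All these trials then belong to the line.

For large $C_1$ the line therefore contains, except with probability $m^{-6}$, at least $\sqrt t$ stretches whose fields are those of the plan. From these we select $K\ge t^{1/3}$ stretches, each followed by at least $m^{10}$ steps of the line before the next one or the end. We now condition on the winners.

By (10), a stretch begins with $\|A\|>R$ with probability at most $Cm^{-6}$. Except with probability $Cm^{-6}$, at least $K/2$ of them thus begin with $\|A\|\le R$. In each such stretch Lemma 3(b) gives $\sigma\le\eta$ with conditional probability at least $m^{-C\nu}$. For our choice of $\eta$, the bound (13) is at least $cm^{-2}$. With this further probability, $\sigma$ falls below $e^{-am^{10}}\le e^{-m^7}$ within the next $m^{10}$ steps. For large $C_1$, the level $e^{-m^7}$ is hence missed with probability at most

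$$Cm^{-6}+(1-m^{-C\nu})^{K/2}\le Cm^{-6}.$$

We apply (13) once more at the first visit to this level. It shows that $\sigma$ afterwards remains below $e^{-m^7/2}\le e^{-N}$, except with probability $Cm^{-5}$. Summing over the $m^2$ units proves (ii). ∎

The proof shows why cooperation is harmful here. An isolated unit meets discrepancies of order $1/m$ only, and these can raise its squared error by no more than order $1/m^2$ per trial. A matrix that is handed from neighbor to neighbor can cross the workspace in about $m$ trials. If the movements on the way all have nearly the same direction, it arrives with its response to the orthogonal direction uncorrected.

## 7. Conclusion

For the two-link arm with fixed receptive fields and constant learning parameters, the dependence of the arm's response on its configuration changes the long-run behavior of the algorithm of [1] completely. Under the original rule with graded cooperation, the matrices almost surely diverge or vanish. Under the normalized rule with all-or-nothing cooperation, a connected network almost surely loses a torque direction. For the latter rule on a square grid, cooperation over a fixed radius reduces the logarithm of the lifetime from order $N\log N$ to order $\sqrt N\log N$. Both lifetimes are enormous for large networks, so there is no conflict with the benefits of cooperation that [1] found during the initial learning phase.

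Two questions remain open. We have not decided whether the vanishing alternative in Theorem 1 can have positive probability from a nonzero start. And Theorems 2 and 3 do not cover graded cooperation with fractional weights, under which a matrix has many ancestors and averaging can restore a lost rank.

1. Ritter H., Schulten K.: Extending Kohonen's Self-Organizing Mapping Algorithm to Learn Ballistic Movements. In R. Eckmiller, C. von der Malsburg (Eds.), Neural Computers, Springer 1988

2. Ritter H., Martinetz T., Schulten K.: Neural Computation and Self-Organizing Maps, Addison-Wesley 1992, Chapters 11, 13 and 15

3. Sanger T.D.: Failure of Motor Learning for Large Initial Errors. Neural Comput. **16**, pp. 1873-1886 (2004)

4. Rolf M., Steil J.J.: Explorative Learning of Inverse Models: a Theoretical Perspective. Neurocomputing **131**, pp. 2-14 (2014)

5. Leibovich G., Jacob G., Avner O., Novik G., Tamar A.: Learning Control by Iterative Inversion. Proc. ICML 2023, arXiv:2211.01724

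6. Galatolo S., Lippi V.: Autonomous Neural Adaptive Control as a Self-Consistent Transfer Operator. arXiv:2611.15649 (2026)

7. Sethares W.A., Lawrence D.A., Johnson C.R., Bitmead R.R.: Parameter Drift in LMS Adaptive Filters. IEEE Trans. Acoust. Speech Signal Process. **34**, pp. 868-879 (1986)

8. Anderson B.D.O.: Adaptive Systems, Lack of Persistency of Excitation and Bursting Phenomena. Automatica **21**, pp. 247-258 (1985)

9. Shumailov I., Shumaylov Z., Zhao Y., Papernot N., Anderson R., Gal Y.: AI Models Collapse When Trained on Recursively Generated Data. Nature **631**, pp. 755-759 (2024)

10. Nagumo J., Noda A.: A Learning Method for System Identification. IEEE Trans. Autom. Control **12**, pp. 282-287 (1967)

11. Dubins L.E., Savage L.J.: A Tchebycheff-like Inequality for Stochastic Processes. Proc. Natl. Acad. Sci. USA **53**, pp. 274-275 (1965)

12. Holley R.A., Liggett T.M.: Ergodic Theorems for Weakly Interacting Infinite Systems and the Voter Model. Ann. Probab. **3**, pp. 643-663 (1975)
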